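\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{Question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Sym}{Sym^2_+}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Rigidity of de-noising in the kernel learning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

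\begin{abstract}
Li and Ruan showed that their gradient flow for kernel learning shrinks every Gaussian noise variable monotonically. We prove the converse. Up to a conformal factor, their metric is the only one that de-noises at all bandwidths, and any de-noising algorithm built from finitely many derivatives of the objective is their flow plus a shrinkage term. The reason is that their inequality is the only constraint. At a generic point, every Taylor polynomial obeying it comes from some data distribution, up to an additive constant. In dimension at least three, every path obeying it is a limit of trajectories. For a single Gaussian kernel uniqueness fails, and we construct a large family of new de-noising metrics.
\end{abstract}

\section{Introduction}

\subsection{Kernel learning and its gradient flow}

Let $X$ be a random vector in $\R^d$, $d\geq 2$, and let $Y$ be a scalar label, with $\E[|X|^8]+\E[|Y|^2]<\infty$. We always use coordinates in which $\Cov(X)=I$. Let $\Sym$ be the cone of positive definite matrices, and write $|x|_\Sigma^2=x^T\Sigma x$. Tangent and cotangent vectors of $\Sym$ are symmetric matrices, paired by $\langle B,B'\rangle=\Tr(BB')$.

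Consider a radial kernel
\[
K(x)=\mathcal{K}(|x|^2)=\int e^{2\pi i x\cdot\omega}k(\omega)d\omega ,
\]
where $k>0$ is a probability density. We call $K$ \emph{admissible} if it satisfies the assumptions of \cite{LR}: $\mathcal{K}',\mathcal{K}''$ are bounded and continuous on $[0,\infty)$, and $r\mathcal{K}'(r)$ is bounded. The Gaussian kernels $e^{-\beta|x|^2}$ are examples. Let $\mathcal{H}_\Sigma$ be the reproducing kernel Hilbert space of $K_\Sigma(x)=\mathcal{K}(|x|^2_\Sigma)$. For $\lambda>0$, the objective of the \emph{kernel learning problem} \cite{LR0} is
\[
\J(\Sigma)=\min_{F\in\mathcal{H}_\Sigma}\ \frac12\E[|Y-F(X)|^2]+\frac\lambda2\norm{F}_\Sigma^2 .
\]
Li and Ruan \cite{LR} minimize $\J$ by the flow
\begin{equation}\label{eqn:flow}
\frac{d\Sigma}{dt}=-\nabla^\g\J=-\Lambda_\Sigma(D\J),\qquad \Lambda_\Sigma(B)=\tfrac12(\Sigma B+B\Sigma).
\end{equation}
The metric $\g$ with inverse $\Lambda_\Sigma$ is a constant multiple of the Bures--Wasserstein metric \cite{Takatsu,BJL}.

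\subsection{The de-noising property}

\begin{Def}
Given a unit vector $w$, put $S=w^\perp$ and write $X-\E[X]=X_S+Zw$ with $X_S\in S$. We call $w$ a \emph{noise direction} if $Z$ is Gaussian and independent of $X_S$, and $\E[Y|X]$ is a function of $X_S$. A metric $\h$ on $\Sym$ \emph{de-noises} a class of problems if $w^T\nabla^\h\J(\Sigma)w\geq0$ for each problem in the class, each of its noise directions $w$, and all $\Sigma$.
\end{Def}

The main theorem of \cite{LR} says that $\g$ de-noises every problem. Thus $|w|_{\Sigma(t)}$ never increases, although the flow is not told where $w$ is. On this ground $\g$ is called canonical in \cite{LR}. Nothing there excludes other metrics, higher order methods, or further monotone quantities.

\begin{Question}
Which flows de-noise? Does a noise direction impose anything on $\J$, or on the trajectories of \eqref{eqn:flow}, beyond the monotonicity of $|w|_\Sigma$?
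\end{Question}

\subsection{Main theorems}

The first result characterizes the metric. It already holds for Gaussian inputs and polynomial labels.

\begin{thm}\label{thm:metric}
(See Section \ref{sect:metric}) Fix an admissible kernel $K$. Consider the problems with $X\sim N(0,I)$, with $Y$ a real polynomial in $X$, with $0<\lambda<1$, and with kernel $K(\epsilon\,\cdot)$ for some $0<\epsilon\leq1$. A continuous Riemannian metric de-noises these problems if and only if it is conformal to $\g$.
\end{thm}

A conformal factor only changes the time parameter of the flow. No symmetry of the metric is assumed. Since dilating the kernel amounts to replacing $\Sigma$ by $\epsilon^2\Sigma$, the single kernel $K$ suffices for metrics that are homogeneous in $\Sigma$. In particular the Euclidean, affine invariant and log-Euclidean metrics fail to de-noise for every admissible kernel.

Next we allow nonlinear and higher order methods. This requires knowing all the possible Taylor expansions of $\J$.

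\begin{thm}\label{thm:jets}
(See Section \ref{sect:local}) Let $\Sigma_0\in\Sym$, let $w$ be a unit vector which is not an eigenvector of $\Sigma_0$, and let $N\geq1$. Let $\Phi$ be any smooth function near $\Sigma_0$ with
\[
w^T\nabla^\g\Phi(\Sigma_0)w>0 .
\]
Then for every sufficiently small $\beta>0$ there is a problem with kernel $e^{-\beta|x|^2}$ and noise direction $w$, such that
\[
D^j\J(\Sigma_0)=D^j\Phi(\Sigma_0),\qquad 1\leq j\leq N .
\]
One can take $\lambda<1$, $X$ a finite Gaussian mixture, and $Y$ real and bounded.
\end{thm}

Eigenvectors must be excluded, because $\J$ is invariant under the reflection in $w^\perp$, which restricts its derivatives at the fixed points.

A \emph{local rule} of order $N$ is an arbitrary map assigning a symmetric matrix $v(\Sigma,\mathbf{j})$ to a point $\Sigma$ and a list $\mathbf{j}=(D\J,\ldots,D^N\J)$ of derivatives. One may read $v$ as a velocity, or as one step of a discrete algorithm. The rule \emph{de-noises at $\Sigma$} if $w^Tvw\leq0$ for all problems with Gaussian kernels and all their noise directions $w$.

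\begin{cor}\label{cor:rules}
(See Section \ref{sect:local}) Suppose $\Sigma$ is not a multiple of $I$. A local rule de-noises at $\Sigma$ if and only if $v(\Sigma,0)\preceq0$, and for each $\mathbf{j}$ such that $\nabla^\g\J$ has a positive eigenvalue,
\[
v(\Sigma,\mathbf{j})=-c\,\nabla^\g\J-R\qquad\text{for some } c\geq0,\ R\succeq0 .
\]
If the rule is also odd in $\mathbf{j}$, then $v=-c\,\nabla^\g\J$ whenever $\nabla^\g\J$ is indefinite.
\end{cor}

The term $-R$ acts like weight decay: it increases the length of no vector, whether signal or noise. So a de-noising rule can only lengthen the vectors that \eqref{eqn:flow} lengthens.

The global counterpart of Theorem \ref{thm:jets} describes the closure of the set of trajectories.

\begin{thm}\label{thm:paths}
(See Section \ref{sect:global}) Let $d\geq3$ and fix a unit vector $w$. A continuous path $\Sigma:[0,T]\to\Sym$ is a uniform limit of trajectories of \eqref{eqn:flow}, for problems with Gaussian kernels and noise direction $w$, if and only if $|w|_{\Sigma(t)}$ is non-increasing. Consequently, a continuous functional which is non-increasing along all these trajectories is a non-decreasing function of $|w|_\Sigma$.
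\end{thm}

For $d=2$ the statement is false, since the reflection symmetry prevents a trajectory from crossing the surface on which $w$ is an eigenvector.

Finally, rigidity needs all bandwidths. A metric tuned to one kernel has much more freedom.

\begin{thm}\label{thm:fixed}
(See Section \ref{sect:fixed}) Fix the kernel $e^{-\beta|x|^2}$ and fix $\lambda>0$. Let $M$ be a self-adjoint linear map on symmetric matrices which preserves positive semi-definiteness and has $M(I)\preceq I$. Then the metric with inverse
\[
B\mapsto\Lambda_\Sigma(B)+4\beta\,\Sigma^{1/2}\,({\rm Id}-M)(\Sigma^{1/2}B\Sigma^{1/2})\,\Sigma^{1/2}
\]
de-noises all data $(X,Y)$. For $\tau\geq0$, the metric with inverse $B\mapsto\Lambda_\Sigma(B)+\tau\Sigma B\Sigma$ de-noises all data if and only if $\tau\leq4\beta$.
\end{thm}

Earlier work, and the sources of our techniques, are discussed in the postscript.

\section{Background: formulas for the objective}

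If $\mathcal{L}$ is a bounded operator between Hilbert spaces and $D$ is positive and invertible, then completing the square gives
\begin{equation}\label{eqn:ridge}
\min_F\ \norm{F}^2+\langle z-\mathcal{L}F,D^{-1}(z-\mathcal{L}F)\rangle=\langle z,(\mathcal{L}\mathcal{L}^*+D)^{-1}z\rangle .
\end{equation}
Take $\mathcal{L}F=F(X)\in L^2$. Then $T=\mathcal{L}\mathcal{L}^*$ is the integral operator with kernel $K_\Sigma(X-X')$, where primes denote an independent copy, and $C=\mathcal{L}^*\mathcal{L}$ is compact. With $m=\E[YK_\Sigma(\cdot-X)]$, we have
\begin{equation}\label{eqn:J}
\J=\tfrac12\langle Y,(1+T/\lambda)^{-1}Y\rangle_{L^2}
=\tfrac12\E[|Y|^2]-\tfrac12\langle m,(\lambda+C)^{-1}m\rangle_\Sigma .
\end{equation}
For Gaussian kernels $T$ depends smoothly on $\Sigma\in\Sym$, and so does $\J$.

Let $F_\Sigma$ be the minimizer and $r_\Sigma=Y-F_\Sigma(X)$. The Euler--Lagrange equation is $\lambda F_\Sigma=\E[r_\Sigma K_\Sigma(\cdot-X)]$.

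\begin{thm}\label{thm:LR}
(Li--Ruan \cite[Theorems 2.3 and 5.6]{LR}) For an admissible kernel,
\[
D\J=-\frac1{2\lambda}\E[r_\Sigma\overline{r_\Sigma'}\,D_\Sigma K_\Sigma(X-X')],
\]
and every noise direction $w$ satisfies
\begin{equation}\label{eqn:LR}
w^T\nabla^\g\J\,w\geq\frac\lambda2\norm{\partial_wF_\Sigma}_\Sigma^2 .
\end{equation}
\end{thm}

In \cite{LR} the right side is written as a Fourier integral. It is positive unless $F_\Sigma=0$, in which case $\E[Y|X]=0$ and $\J$ is constant.

\section{Uniqueness of the metric}\label{sect:metric}

Let $\h$ be a continuous metric with inverse $P_\Sigma$. Fix a unit vector $w$, and define the vector field $\Xi=P_\Sigma(ww^T)$, so that $w^T\nabla^\h\J\,w=\langle D\J,\Xi\rangle$. Call a function \emph{increasing} if it is non-decreasing along every integral curve of $\Xi$. This property survives adding constants, multiplying by positive constants, and taking pointwise limits. By Peano's theorem an integral curve passes through each point, so a $C^1$ function is increasing exactly when its derivative along $\Xi$ is nonnegative.

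We take $X\sim N(0,I)$ and extract two limits of $\J$. One sees only the restriction of $\Sigma$ to $S$, and the other only the restriction of $\Sigma^{-1}$ to $S$.

\subsection{Two limiting objectives}

\begin{lem}\label{lem:tail}
(Labels in the tail) Fix the kernel and $\lambda$. Suppose $\J$ is increasing whenever $Y$ is a real polynomial in $X_S$. Then $-Q_\mu$ is increasing for every finite complex measure $\mu$ on $S$, where
\[
Q_\mu(\Sigma)=\iint\E[K_\Sigma(s-s'+\sqrt2Zw)]\,d\mu(s)\,d\bar\mu(s').
\]
\end{lem}

\begin{proof}
By \eqref{eqn:J} and density, the hypothesis extends to all real square integrable functions of $X_S$. The integrand is real, symmetric, bounded and continuous, so it suffices to treat $d\mu=g\,ds$ with $g$ real, continuous and compactly supported.

Let $\gamma$ be the density of $X_S$, let $e\in S$ be a unit vector, and take $Y=g(X_S-Le)/\gamma(X_S)$. The vector $m$ in \eqref{eqn:J} is then the translate by $Le$ of a fixed function of squared norm $Q_\mu$. By the Riemann--Lebesgue lemma it tends weakly to zero as $L\to\infty$. Since $(\lambda+C)^{-1}-\lambda^{-1}$ is compact, $\J-\frac12\E[Y^2]$ tends pointwise to $-Q_\mu/(2\lambda)$.
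\end{proof}

An admissible kernel has a fourth order Taylor expansion at $0$. Fatou's lemma applied to fourth central differences gives $\int|\omega|^4k<\infty$. Hence the Taylor polynomial $T_2F$ of degree two at $0$ is a bounded linear function of $F\in\mathcal{H}_\Sigma$. As $k>0$, every polynomial of degree at most two occurs.

\begin{lem}\label{lem:flat}
(Flat limit) Suppose $\h$ de-noises the problems in Theorem \ref{thm:metric}. Then both functions $\pm\eta^T\Sigma^{-1}\eta$ are increasing, for each $\eta\in S$.
\end{lem}

\begin{proof}
Let $\eta\neq0$, $\sigma\in\R$, and put
\[
y(x)=1+\sigma(\eta\cdot x)^2,\qquad \mathcal{N}(\Sigma)=\min\{\norm{F}_\Sigma^2: T_2F=y\}.
\]
We first show that $\mathcal{N}$ is increasing. Restrict $\Sigma$ to a compact set. We have $|e^{iz}-1-iz+z^2/2|\leq\min(z^2,|z|^3)$ for real $z$. So Fourier inversion, Cauchy--Schwarz and dominated convergence give positive numbers $\delta=\delta(\epsilon)\to0$ such that
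\begin{equation}\label{eqn:remainder}
\E[|(F-T_2F)(\epsilon X)|^2]\leq\epsilon^4\delta^2\norm{F}_\Sigma^2 .
\end{equation}
For the kernel $K(\epsilon\,\cdot)$, with $Y=y(\epsilon X)$ and $\lambda=\epsilon^4\delta$,
\[
2\J/\lambda=\min_{F\in\mathcal{H}_\Sigma}\ \lambda^{-1}\E[|(y-F)(\epsilon X)|^2]+\norm{F}_\Sigma^2 ,
\]
where $\mathcal{H}_\Sigma$ belongs to the undilated kernel. By \eqref{eqn:remainder} this is at most $(1+\delta)\mathcal{N}$. Thus the minimizers $F_\epsilon$ are bounded, and $\E[|(y-T_2F_\epsilon)(\epsilon X)|^2]=o(\epsilon^4)$. It follows that $T_2F_\epsilon\to y$. Passing to weak limits, we obtain $2\J/\lambda\to\mathcal{N}$, so $\mathcal{N}$ is increasing.

For a unit vector $e$, let $f_0,f_e\in\mathcal{H}_I$ be the functions of least norm with Taylor polynomials $1$ and $(e\cdot x)^2$. Write $F=f\circ\Sigma^{1/2}$ and $\Sigma^{-1/2}\eta=\sqrt{u}\,e$, so that $u=\eta^T\Sigma^{-1}\eta$. Then
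\[
\mathcal{N}=\norm{f_0}^2+2\sigma u\langle f_0,f_e\rangle+\sigma^2u^2\norm{f_e}^2 ,
\]
and the coefficients are independent of $e$ by rotational invariance.

We claim $\langle f_0,f_e\rangle\neq0$. The function $f_0$ is orthogonal to all odd functions and to the kernel of $T_2$. If it were also orthogonal to every $f_e$, it would be orthogonal to all functions vanishing at $0$, and so would equal $K$. But the Hessian of $K$ at $0$ is nonzero. Letting $\sigma\to0^\pm$ in $(\mathcal{N}-\norm{f_0}^2)/|\sigma|$ now proves the Lemma.
\end{proof}

\begin{proof}
(Theorem \ref{thm:metric}) Conformal multiples of $\g$ de-noise by \eqref{eqn:LR}. Conversely, suppose $\h$ de-noises. Apply Lemma \ref{lem:tail} to $K(\epsilon\,\cdot)$ and $\mu=\delta_0\pm\delta_{s/\epsilon}$, where $s\in S$. As $\epsilon\to0$ we have $Q_\mu\to2\pm2\mathcal{K}(s^T\Sigma s)$. Hence $\mathcal{K}'(s^T\Sigma s)\,s^T\Xi s=0$. Since $s$ can be rescaled and $\mathcal{K}'\not\equiv0$, the quadratic form $\Xi$ vanishes on $w^\perp$. By Lemma \ref{lem:flat} it also vanishes on $\Sigma^{-1}S=(\Sigma w)^\perp$.

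A quadratic form vanishing on two distinct hyperplanes is a multiple of the product of their equations. So $P_\Sigma(ww^T)$ is a multiple of $\Lambda_\Sigma(ww^T)$ whenever $w$ is not an eigenvector of $\Sigma$. If $\Sigma$ is not scalar such $w$ are dense, so every $ww^T$ is an eigenvector of $\Lambda_\Sigma^{-1}P_\Sigma$. The eigenvalue is continuous on the unit sphere and takes finitely many values, hence is constant. As the matrices $ww^T$ span, $P_\Sigma$ is a multiple of $\Lambda_\Sigma$. Scalar $\Sigma$ follow by continuity.
\end{proof}

\subsection{Fixed bandwidth}\label{sect:fixed}

\begin{proof}
(Theorem \ref{thm:fixed}) The map $M$ preserves $\{-I\preceq B\preceq I\}$, so its eigenvalues lie in $[-1,1]$, and the formula defines a metric $\h$.

We have $K_\Sigma(x)=\int e^{i\xi\cdot x}k_\Sigma(\xi)d\xi$, where $k_\Sigma$ is the density of $N(0,2\beta\Sigma)$, and
\[
D_\Sigma\log k_\Sigma=-\tfrac12\Sigma^{-1}+\tfrac1{4\beta}\Sigma^{-1}\xi\xi^T\Sigma^{-1}.
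\]
Put $d\mu=(4\lambda)^{-1}|\E[r_\Sigma e^{-i\xi\cdot X}]|^2k_\Sigma(\xi)d\xi$. The first variation formula becomes
\[
\Sigma^{1/2}D\J\,\Sigma^{1/2}=\mu_0I-H,\qquad \mu_0=\int d\mu,\quad H=\frac1{2\beta}\int\Sigma^{-1/2}\xi\xi^T\Sigma^{-1/2}d\mu\succeq0 .
\]
Let $w$ be a noise direction and $p=\Sigma^{1/2}w$. By the Euler--Lagrange equation, the right side of \eqref{eqn:LR} is $2\int(\xi\cdot w)^2d\mu=4\beta\,p^THp$. Therefore
\[
\begin{split}
\frac{w^T\nabla^\h\J\,w}{4\beta}&\geq p^THp+\langle\mu_0I-H,\ pp^T-M(pp^T)\rangle\\
&=\mu_0\,p^T(I-M(I))p+\langle H,M(pp^T)\rangle\geq0 .
\end{split}
\]
The choice $M=(1-\frac\tau{4\beta}){\rm Id}$ covers $0\leq\tau\leq4\beta$.

Conversely, suppose the metric with parameter $\tau$ de-noises. Apply Lemma \ref{lem:tail} to the measure $e^{i\eta\cdot s}\gamma(s)ds$, with $\eta\in S$. The function $Q$ is then $\int e^{-|\xi+\eta|^2}k_\Sigma(\xi)d\xi$, a constant multiple of the density at $\eta$ of $N(0,\tilde\Sigma)$, where $\tilde\Sigma=2\beta\Sigma+\frac12I$. So $\log\det\tilde\Sigma+\eta^T\tilde\Sigma^{-1}\eta$ is increasing. Scaling $\eta$ to infinity shows that $\eta^T\tilde\Sigma^{-1}\eta$ is increasing. Thus $v^T\Xi v\leq0$ for all $v\in\tilde\Sigma^{-1}S=(\tilde\Sigma w)^\perp$. Such $v$ satisfy $v\cdot w=-4\beta\,v\cdot\Sigma w$, whence
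\[
0\geq v^T\Xi v=(\tau-4\beta)(v\cdot\Sigma w)^2 .
\]
If $w$ is not an eigenvector of $\Sigma$ we can arrange $v\cdot\Sigma w\neq0$, so $\tau\leq4\beta$.
\end{proof}

\section{Model energies}

From now on $w$ is fixed, and $K_\Sigma(x)=e^{-|x|_\Sigma^2/2}$. We use the coordinates
\[
A=\Sigma|_S,\qquad a=\frac{(\Sigma w)_S}{|w|_\Sigma}\in S,\qquad \rho=\log|w|_\Sigma^2 .
\]
They identify $\Sym$ with $\Theta\times\R$, where $\Theta=\{(A,a):A\succ aa^T\}$. Changing $\rho$ rescales the variable $Z$, so $\partial_\rho=\Lambda_\Sigma(ww^T)$, and
\[
w^T\nabla^\g\Phi\,w=\partial_\rho\Phi
\]
for any function $\Phi$. The vector $w$ is an eigenvector of $\Sigma$ exactly when $a=0$.

\subsection{Definition and explicit formula}

\begin{Def}
Choose an even integer $n\geq2$, distinct nonzero points $x_1,\ldots,x_r\in S$ with $r\geq0$, real labels $y_0,\ldots,y_r$, and weights $\kappa,\kappa_1,\ldots,\kappa_r\in(0,\infty)$. The associated \emph{model energy} is
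\[
\En(\Sigma)=\min\ \norm{F}_\Sigma^2+\frac{\kappa}{n!}|\partial_w^nF(0)|^2+\sum_{i=1}^r\kappa_i|y_i-F(x_i)|^2 ,
\]
where $F\in\mathcal{H}_\Sigma$ is subject to $F(0)=y_0$ and $\partial_w^jF(0)=0$ for $0<j<n$. Let $\Cone$ be the closed convex cone generated by the model energies and the real constants, in the topology of $C^\infty$ convergence on compact subsets of $\Sym$.
\end{Def}

The finitely many linear functionals involved are independent, so their Gram matrix $\Gamma(\Sigma)$ is smooth and positive definite. By \eqref{eqn:ridge}, $\En=z^T(\Gamma+D)^{-1}z$, where $z$ lists the target values and $D$ is the diagonal matrix of inverse weights, with zeros for the constraints. It follows that $\Cone$ also contains the limiting cases $\kappa=0$ and $\kappa_i=\infty$, the latter meaning that $F(x_i)=y_i$ is imposed. By reflection in $S$, every member of $\Cone$ is even in $a$.

Let $\varphi_j(F)$ be $\sqrt{j!}$ times the coefficient of $u^j$ in the power series of $e^{u^2/2}F(uw/|w|_\Sigma)$. Applying $\varphi_j$ to $K_\Sigma(\cdot-x)$ shows that it is represented by the function
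\[
\psi_j(x)=\frac{e^{-|x|^2_\Sigma/2}}{\sqrt{j!}}\Big(\frac{x\cdot\Sigma w}{|w|_\Sigma}\Big)^j,
\qquad\text{which equals } \frac{e^{-x^TAx/2}(a\cdot x)^j}{\sqrt{j!}}\text{ on }S .
\]
As $\varphi_k(\psi_j)=\delta_{jk}$, these functions are orthonormal. Put
\[
c_j=0\ \text{ for odd } j,\qquad c_j=\frac{\sqrt{j!}}{2^{j/2}(j/2)!}\ \text{ for even } j .
\]
The constraints at $0$ say that $\varphi_j(F)=y_0c_j$ for $j<n$. Given these, the penalty at $0$ equals $\kappa e^{n\rho}|\varphi_n(F)-y_0c_n|^2$. So $\En$ depends only on $\rho$ and on the restrictions of $A,a$ to the span of the $x_i$, and it is independent of $\rho$ when $\kappa=0$.

Suppose all $\kappa_i=\infty$. Write $\sK_{il}=K_\Sigma(x_i-x_l)$, $\sV_{ij}=\psi_j(x_i)$ for $0\leq j\leq n$, $y=(y_1,\ldots,y_r)$ and $c=(c_0,\ldots,c_n)$. Taking a Schur complement in \eqref{eqn:ridge} gives
\begin{equation}\label{eqn:model}
\En=y^T\sK^{-1}y+(y_0c-\ell)^T(I+D-\sV^T\sK^{-1}\sV)^{-1}(y_0c-\ell),
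\end{equation}
where $\ell=\sV^T\sK^{-1}y$ and $D=\diag(0,\ldots,0,\kappa^{-1}e^{-n\rho})$. Let $\varsigma(u)=1/(1+e^{-u})$. The case $r=0$, $y_0=1/c_n$ shows that
\begin{equation}\label{eqn:steps}
\varsigma(n\rho+\tau)\in\Cone\qquad\text{for all even }n\geq 2\text{ and all }\tau\in\R .
\end{equation}

\subsection{Realization by data}

\begin{prop}\label{prop:realize}
Let $\En_1,\ldots,\En_M$ be model energies with finite positive weights. Let $\Omega\subset\Sym$ and $\Delta\subset[0,\infty)^M$ be compact, and let $N\geq1$, $\eta>0$. For all sufficiently small $\beta$ there are $\lambda<1$, a finite Gaussian mixture $X$ with $\Cov(X)=I$, and bounded real labels $Y_\theta$ for $\theta\in\Delta$, with the following properties. Each $(X,Y_\theta)$ has noise direction $w$. Its objective $\J_\theta$ for the kernel $e^{-\beta|x|^2}$ depends continuously on $\theta$ in $C^N(\Omega)$, and
\[
\Big\lVert\J_\theta-\sum_m\theta_m\En_m\Big\rVert_{C^N(\Omega)}<\eta .
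\]
In particular, each member of $\Cone$ is a $C^N(\Omega)$ limit of such objectives, up to additive constants.
\end{prop}

\begin{proof}
\emph{Step 1: small noise produces the derivative constraints.} Given one model energy $\En$, set $x_0=0$, $\kappa_0=\kappa\epsilon^{-2n}$, and
\[
\En^\epsilon(\Sigma)=\min_{F\in\mathcal{H}_\Sigma}\ \norm{F}_\Sigma^2+\sum_{i=0}^r\kappa_i\E[|y_i-F(x_i+\epsilon Zw)|^2].
\]
We claim $\En^\epsilon\to\En$ in $C^N(\Omega)$ as $\epsilon\to0$. Let $\mathcal{L}_{ij}F=\E[\partial_w^jF(x_i+\epsilon Zw)]$. Expanding in Hermite polynomials of $Z$,
\[
\kappa_i\E[|y_i-F(x_i+\epsilon Zw)|^2]=\sum_{j\geq0}\frac{\kappa_i\epsilon^{2j}}{j!}|y_i\delta_{j0}-\mathcal{L}_{ij}F|^2 .
\]
The inner product of $\mathcal{L}_{ij}$ and $\mathcal{L}_{i'j'}$ is
\[
(-1)^{j'}\E[(\partial_w^{j+j'}K_\Sigma)(x_i-x_{i'}+\sqrt2\epsilon Zw)],
\]
which is holomorphic for $\Sigma$ in a complex neighbourhood of $\Omega$. There $|K_\Sigma(x+\zeta w)|\leq e^{C|\zeta|^2}$ for real $x$ and complex $\zeta$. Cauchy's estimate on the circle of radius $\sqrt{j+j'}$ bounds the inner product by $C^{j+j'}\sqrt{j!\,j'!}$.

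Call the indices $(0,j)$ with $j\leq n$, and $(i,0)$ with $i\geq1$, \emph{principal}. The other indices have target value zero, and we absorb the square roots of their weights into $\mathcal{L}_{ij}$. The sum of $\kappa_i(C\epsilon)^{2j}$ over these other indices is $O(\epsilon^2)$. So the Gram matrix has Hilbert--Schmidt norm $O(\epsilon)$ outside the principal block. Hence the operator $\mathcal{L}\mathcal{L}^*+D$ in \eqref{eqn:ridge} converges in norm to the direct sum of the identity and the matrix $\Gamma+D$ of $\En$. The convergence is uniform on a complex neighbourhood of $\Omega$, and the limit is invertible if the neighbourhood is small. Cauchy's estimates give the claim.

\emph{Step 2: distant clusters add.} Fix a small $\epsilon$ and let $\beta=\epsilon^2/2$. Denote the points, weights and labels of $\En_m^\epsilon$ by $x_{mi},\kappa_{mi},y_{mi}$, for $i\geq0$. Choose a unit vector $e\in S$ and a large $L$, and set $\lambda=L^{-3}$. With probability $\lambda\kappa_{mi}$, let
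\[
X_S=\epsilon^{-1}(mLe+x_{mi})+L^{-1}G,\qquad Y_\theta=(2\theta_m/\lambda)^{1/2}y_{mi},
\]
where $G$ is a standard Gaussian vector in $S$. On the remaining event, which we call the bulk, let $Y_\theta=0$ and let $X_S$ be Gaussian. The clusters contribute $O(L^{-3})$, $O(L^{-2})$ and $O(L^{-1})$ to the moments of order $0,1,2$. So the mean and covariance of the bulk can be chosen, within $O(L^{-1})$ of $0$ and $I$, to make $X_S$ centred with covariance $I$. Finally let $X=X_S+Zw$ with $Z$ independent of everything else.

Split $L^2$ into $M+1$ blocks, one for each $m$ and one for the bulk. On $\Omega$, each $\Sigma$-derivative of the kernel is $O(e^{-c|X-X'|^2})$. The clusters are at distance of order $L$ from each other and from the bulk, up to Gaussian tails. So the off-diagonal blocks of $T$ and their derivatives have Hilbert--Schmidt norm $O(e^{-c'L^2})$, while the derivatives of $T$ are bounded. Also $\norm{Y_\theta}_{L^2}=O(1)$, and $(1+T/\lambda)^{-1}$ has norm at most one, with or without the off-diagonal blocks. Differentiating the resolvent identity shows that deleting these blocks changes \eqref{eqn:J} by $O(\lambda^{-N-1}e^{-c'L^2})$ in $C^N(\Omega)$.

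After the deletion the bulk contributes zero. In block $m$, divide the measure by $\lambda$. The only remaining dependence on $L$ is through the term $L^{-1}G$, and the contribution of the block converges in $C^N(\Omega)$ to $\theta_m\En^\epsilon_m$. Together with Step 1 this gives the estimate for large $L$. Continuity in $\theta$ holds because $\J_\theta$ is a quadratic form in the $\sqrt{\theta_m}$.
\end{proof}

\subsection{Chains}

We shall place the points along a chain whose steps make acute angles with each other. Then only neighbouring points interact to leading order. Given $u_1,\ldots,u_r\in S$ and $L>0$, put
\[
p_i=u_1+\cdots+u_i,\qquad x_i=\sqrt L\,p_i,\qquad b_i=\exp\Big(-\frac L2\sum_{l\leq i}u_l^TAu_l\Big).
\]

\begin{lem}\label{lem:chain}
Let $A$ be complex symmetric, with ${\rm Re}\,(u_i^TAu_l)\geq2\delta>0$ for all $i,l$. Then as $L\to\infty$:
\begin{enumerate}
\item $\sK_{il}b_l/b_i$ equals $1$ for $l\in\{i-1,i\}$, and is $O(e^{-2\delta L})$ otherwise.
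\item $(\sK^{-1})_{ri}=\big((-1)^{r-i}+O(e^{-2\delta L})\big)\,b_r/b_i$.
\item $e^{-x_i^TAx_i/2}/b_i$ equals $1$ for $i=1$, and has modulus at most $e^{-L\,{\rm Re}(u_1^TAu_i)}$ for $i\geq2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $l<i$ we have $\sK_{il}b_l/b_i=\exp(-L\sum_{l<j<j'\leq i}u_j^TAu_{j'})$. For $l>i$, both $\sK_{il}$ and $b_l/b_i$ have modulus at most $e^{-\delta L}$. This proves (1), and (3) is the first formula with $l=0$. Inverting the bidiagonal matrix in (1) gives (2).
\end{proof}

\section{Local structure: Taylor coefficients}\label{sect:local}

Fix $\Sigma_0=(A_0,a_0,\rho_0)$ with $a_0\neq0$. We argue by duality, showing that $\partial_\rho\geq0$ is the only linear differential inequality at $\Sigma_0$ satisfied by all of $\Cone$. The test functions are model energies that vary on the scale $1/n$.

\subsection{A blow-up limit}

Let $S'\subset S$ have dimension $r\geq1$, with $a_0$ not orthogonal to $S'$. Call a basis $u_1,\ldots,u_r$ of $S'$ \emph{good} if, with $\alpha=a_0\cdot u_1$,
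\[
u_i^TA_0u_l>0\ \text{ for all } i,l,\qquad |\alpha|>1,\qquad |a_0\cdot p_i|<|\alpha|\,e^{u_1^TA_0u_i}\ \text{ for } i\geq2 .
\]
Good bases form an open set. It is nonempty: take the $u_i$ close to a single vector not orthogonal to $a_0$, and multiply them all by a large constant. For $h=(h_A,h_a,h_\rho)$ define the linear form
\[
\xi(h)=\frac{h_a\cdot u_1}{\alpha}-\frac12\sum_{l=1}^ru_l^Th_Au_l .
\]

\begin{lem}\label{lem:blowup}
Fix a good basis and $\sigma,\tau\in\R$. For even $n$ there are $\En_n\in\Cone$, depending only on $(A|_{S'},a|_{S'},\rho)$, and smooth functions $\mathcal{B}_n$ of the restriction of $A$ to ${\rm span}(u_2,\ldots,u_r)$, such that as $n\to\infty$,
\[
(\En_n-\mathcal{B}_n)\Big((A_0,a_0,\rho_0)+\frac hn\Big)\to
\Psi(h)=\Big(\varsigma(h_\rho+\tau)+\frac1{\alpha^2-1}\Big)\big(1-\sigma e^{\xi(h)}\big)^2 ,
\]
with all derivatives at $h=0$.
\end{lem}

\begin{proof}
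Use the chain with $L=n$. Take all $\kappa_i=\infty$, $\kappa=e^{\tau-n\rho_0}$, $y_0=1/c_n$ and $y=(0,\ldots,0,y_r)$, with $y_r$ to be chosen. We extend \eqref{eqn:model} holomorphically and prove uniform convergence for complex $|h|\leq1$, which suffices by Cauchy's estimates.

By Lemma \ref{lem:chain}(2),
\[
\ell_j=y_rb_r\sum_{i=1}^r\big((-1)^{r-i}+o(1)\big)\frac{e^{-x_i^TAx_i/2}}{b_i}\,\frac{(\sqrt n\,a\cdot p_i)^j}{\sqrt{j!}} .
\]
By Lemma \ref{lem:chain}(3) and the third condition on a good basis, the terms with $i\geq2$ are exponentially smaller than the term $i=1$, uniformly in $j\leq n$. Thus
\[
\ell_j=(1+o(1))\,(-1)^{r-1}y_rb_r\,(\sqrt n\,a\cdot u_1)^j/\sqrt{j!} .
\]
Choose $y_r$ so that the main term equals $\sigma$ when $j=n$ and $h=0$. The ratio $n!/((n-k)!\,n^k)$ is at most $1$, and tends to $1$ for fixed $k$. So
\[
\ell_{n-k}\to\sigma e^{\xi(h)}\alpha^{-k},\qquad|\ell_{n-k}|\leq C\alpha_1^{-k},
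\]
for some $\alpha_1>1$. Next, $c_{j-2}^2/c_j^2=j/(j-1)$ for even $j$. So $y_0c_{n-k}$ tends to $1$ for fixed even $k$, vanishes for odd $k$, and is at most $\sqrt{k+1}$. In particular $|y_0c-\ell|=O(n)$.

Since $A_0\succ a_0a_0^T$, the sums
\[
\sum_j|\psi_j(x_i)|^2\leq\exp\big(-n({\rm Re}\,(p_i^TAp_i)-|a\cdot p_i|^2)\big)
\]
are exponentially small. As $\sK\to I$, we may therefore drop $\sV^T\sK^{-1}\sV$ from \eqref{eqn:model} at the cost of $o(1)$. This leaves
\[
\En_n-y^T\sK^{-1}y=\varsigma(h_\rho+\tau)(1-\ell_n)^2+\sum_{k=1}^n(y_0c_{n-k}-\ell_{n-k})^2+o(1).
\]
After subtracting the constant $\sum_{k\geq1}(y_0c_{n-k})^2$, the last sum tends by dominated convergence to $(\sigma^2e^{2\xi}-2\sigma e^{\xi})/(\alpha^2-1)$. We take $\mathcal{B}_n$ to be $y^T\sK^{-1}y$ plus the appropriate constant. It involves only the differences $x_i-x_l$, which lie in ${\rm span}(u_2,\ldots,u_r)$.
\end{proof}

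\subsection{The only differential inequality}

\begin{prop}\label{prop:dual}
Let $\nu$ be a real linear combination of partial derivatives of positive order at $\Sigma_0$. If $\nu\geq0$ on $\Cone$, then $\nu=c\,\partial_\rho$ for a constant $c\geq0$.
\end{prop}

\begin{proof}
Write $\nu$ in the coordinates $(A,a,\rho)$. Suppose its highest pure $\rho$-derivative is $\nu_m\partial_\rho^m$, with $\nu_m\neq0$. Testing on $\varsigma(n(\rho-\rho_0)+\tau)$, which lies in $\Cone$ by \eqref{eqn:steps}, and letting $n\to\infty$, we get $\nu_m\varsigma^{(m)}(\tau)\geq0$ for all $\tau$. For $m\geq2$ this is impossible, as $\varsigma^{(m)}$ has integral zero. So for some $c\geq0$, the functional $\nu'=\nu-c\,\partial_\rho$ kills all functions of $\rho$.

We prove by induction on $r$ that $\nu'$ kills all smooth functions of $(A|_{S'},a|_{S'},\rho)$, for every $S'\subset S$ of dimension $r$. The case $r=0$ is done, and the case $r=d-1$ is the Proposition. The assertion is closed under limits of $S'$, so we may assume that $a_0$ is not orthogonal to $S'$.

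On these functions $\nu'$ acts as a constant coefficient operator in the variables $(\rho,A|_{S'},a|_{S'})$. Suppose it is nonzero, of order $m\geq1$. Let $p(z,\xi)$ be its principal symbol, where $z$ is dual to $\rho$. We know that $p(z,0)=0$.

Apply $\nu$ to the functions in Lemma \ref{lem:blowup}. The induction hypothesis gives $\nu(\mathcal{B}_n)=0$, so $n^{-m}\nu(\En_n-\mathcal{B}_n)\geq0$. Put $g(\tau)=\varsigma(\tau)+1/(\alpha^2-1)$. If $m\geq2$, the limit $n\to\infty$ is $p(\partial)\Psi(0)\geq0$, that is,
\[
-2\sigma\,p(\partial_\tau,\xi)g(\tau)+\sigma^2\,p(\partial_\tau,2\xi)g(\tau)\geq0\qquad\text{for all }\sigma,\tau .
\]
Hence $p(\partial_\tau,\xi)g=0$. The functions $g,g',g'',\ldots$ are polynomials in $\varsigma$ of degrees $1,2,3,\ldots$, so they are linearly independent, and $p(z,\xi)=0$ for all $z$. If $m=1$, then $p=p(\xi)$ does not involve $z$, and the limit is
\[
2(\sigma^2-\sigma)\,p(\xi)g(\tau)+c\,(1-\sigma)^2\varsigma'(\tau)\geq0 .
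\]
Letting $\tau\to\infty$ and varying $\sigma$, we again find $p(\xi)=0$.

So in both cases
\[
p\Big(z,\ -\frac12\sum_lu_lu_l^T,\ \frac{u_1}{a_0\cdot u_1}\Big)=0
\]
for all good bases. This is a rational identity, so it holds for all bases with $a_0\cdot u_1\neq0$. Now let $B$ be positive definite on $S'$, and let $v\in S'$ satisfy $a_0\cdot v=1$. Choose an orthonormal basis $o_l$ of $S'$ with $B^{1/2}o_1$ parallel to $v$, and take $u_l=B^{1/2}o_l$. We obtain $p(z,-B/2,v)=0$. Since $p$ is homogeneous, it vanishes on an open set. This contradiction completes the induction.
\end{proof}

\begin{proof}
(Theorem \ref{thm:jets}) Let $\mathbf{j}(\cdot)$ denote the list of derivatives of orders $1,\ldots,N$ at $\Sigma_0$. Consider the convex cone generated by the vectors $\mathbf{j}(\En)$, for model energies with finite positive weights. By Proposition \ref{prop:dual} and the separation theorem, its closure contains the half space $\{\partial_\rho\geq0\}$. Being convex, the cone itself contains the open half space.

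Choose a simplex in the open half space which contains a closed ball of some radius $\eta>0$ around $\mathbf{j}_0=\mathbf{j}(\Phi)$. Writing its vertices as nonnegative combinations, we get model energies $\En_1,\ldots,\En_M$ and an affine map $\theta$ from the simplex to $[0,\infty)^M$, with $\sum_m\theta_m(\pi)\mathbf{j}(\En_m)=\pi$. By Proposition \ref{prop:realize}, we can make $f(\pi)=\mathbf{j}(\J_{\theta(\pi)})$ continuous with $|f(\pi)-\pi|\leq\eta$. Then $\pi\mapsto\mathbf{j}_0+\pi-f(\pi)$ maps the ball to itself. At a Brouwer fixed point, $f(\pi)=\mathbf{j}_0$.
\end{proof}

\begin{proof}
(Corollary \ref{cor:rules}) Write $B=\nabla^\g\J$. If $w$ is a noise direction, then by Theorem \ref{thm:LR} either $\mathbf{j}=0$ or $w^TBw>0$. So the conditions are sufficient.

For necessity, the problem $X\sim N(0,I)$, $Y=0$ gives $v(\Sigma,0)\preceq0$. Suppose $B$ has a positive eigenvalue. By Theorem \ref{thm:jets}, $w^Tvw\leq0$ whenever $w^TBw>0$ and $w$ is not an eigenvector of $\Sigma$. Such vectors are dense in $\{w:w^TBw\geq0\}$. The S-lemma \cite{PT} states that if a quadratic form $B$ takes a positive value, and a second form $B'$ is nonnegative wherever $B$ is, then $B'\succeq cB$ for some $c\geq0$. We apply it with $B'=-v$.

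If the rule is odd and $B$ is indefinite, the same argument for $-\mathbf{j}$ gives $-c'B\preceq v\preceq-cB$. Then $(c'-c)B\succeq0$, which forces $c'=c$.
\end{proof}

\section{Global structure: trajectories}\label{sect:global}

\begin{prop}\label{prop:global}
The cone $\Cone$ contains every function $\Phi_1(A,a)+\phi(\rho)$, where $\Phi_1$ is smooth on $\Theta$ and even in $a$, and $\phi$ is smooth and non-decreasing.
\end{prop}

\begin{proof}
We may assume $\phi'$ has compact support. Then $\int\phi'(s)\varsigma(n(\rho-s))ds$ lies in $\Cone$ by \eqref{eqn:steps}, and converges smoothly to $\phi$ plus a constant.

For $\Phi_1$ we use the Hahn--Banach theorem. Take a compactly supported distribution which is nonnegative on $\Cone$, push it forward to $\Theta$, and let $\nu$ be its even part in $a$. Then $\nu$ is nonnegative on the members of $\Cone$ that do not depend on $\rho$, and we must show $\nu=0$. We prove by induction on $r=\dim S'$ that the pushforward $\nu_{S'}$ under $(A,a)\mapsto(A|_{S'},a|_{S'})$ vanishes. For $r=0$ this says $\nu(1)=0$, which holds since $\pm1\in\Cone$. Let $r\geq1$ and suppose $\nu_{S'}\neq0$.

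\emph{Step 1: an identity.} Take distinct nonzero $x_1,\ldots,x_r\in S'$. Let $F$ have least norm subject to
\[
F(0)=1,\qquad\partial_w^jF(0)=0\ \ (0<j<n),\qquad F(x_i)=0\ \ (i<r).
\]
By the induction hypothesis $\nu(\norm{F}^2_\Sigma)=0$. Adding the point $x_r$, with label $y$ and small weight $\kappa_r$, gives a member of $\Cone$ of the form
\[
\norm{F}_\Sigma^2+\kappa_r(y-F(x_r))^2+O(\kappa_r^2),
\]
where the error is controlled in $C^\infty$. So $\nu((y-F(x_r))^2)\geq0$ for all real $y$. Since $\nu(1)=0$, we conclude
\begin{equation}\label{eqn:response}
\nu_{S'}(F(x_r))=0 .
\end{equation}

\emph{Step 2: a long chain.} Choose a basis $u_1,\ldots,u_r$ of $S'$ consisting of vectors close to a single one. Then there is $\delta>0$ such that the hypothesis of Lemma \ref{lem:chain} holds on a bounded complex neighbourhood of the support of $\nu_{S'}$, for this basis and all nearby bases. Let $x_i=\sqrt L\,p_i$, and let $L\to\infty$ with $n$ fixed. We have
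\[
F=F_0-\sum_{l<r}\alpha_lK'(\cdot,x_l),\qquad F_0=\sum_{j<n}c_j\psi_j ,
\]
where $K'(x,x')=K_\Sigma(x-x')-\sum_{j<n}\psi_j(x)\psi_j(x')$, and the $\alpha_l$ are determined by $F(x_i)=0$ for $i<r$.

Each ratio $\psi_j(x_i)\psi_j(x_l)/\sK_{il}$ is a polynomial in $L$ times $e^{-Lp_i^TAp_l}$. Hence $K'(x_i,x_l)=\sK_{il}(1+O(e^{-\delta L}))$. By Lemma \ref{lem:chain}(3), $F_0(x_i)/b_i$ is $O(e^{-\delta L})$ for $i\geq2$, while
\[
\frac{F_0(x_1)}{b_1}=\sum_{2j<n}\frac{L^j(a\cdot u_1)^{2j}}{2^jj!}.
\]
All these errors are in fact $e^{-2\delta L}$ times a power of $L$. By Lemma \ref{lem:chain}(1), the system for the unknowns $\alpha_l/b_l$ is bidiagonal up to such errors. Solving it,
\[
F(x_r)=(-1)^{r-1}e^{-L\langle B,A\rangle/2}\Big(\sum_{2j<n}\frac{L^j(a\cdot u_1)^{2j}}{2^jj!}+O(e^{-\delta L})\Big),\qquad B=\sum_lu_lu_l^T .
\]
Let $m(B)$ be the minimum of $\langle B,A\rangle$ on the support of $\nu_{S'}$. Shrink the complex neighbourhood so that ${\rm Re}\langle B,A\rangle\geq m(B)-\delta$ on it. Subtract the identities \eqref{eqn:response} for consecutive even $n$, and use Cauchy's estimates on the errors. For every $j\geq0$ we get
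\begin{equation}\label{eqn:laplace}
\nu_{S'}\big((a\cdot u_1)^{2j}e^{-L\langle B,A\rangle/2}\big)=O\big(e^{-L(m(B)+\delta)/2}\big).
\end{equation}

\emph{Step 3: the support.} If a compactly supported distribution on $\R$ has Laplace transform $O(e^{-bs})$ as $s\to+\infty$, then it is supported in $[b,\infty)$. Indeed, $e^{bs}$ times the transform is polynomially bounded on the right half plane, by Phragm\'en--Lindel\"of in each quadrant, and the Paley--Wiener--Schwartz theorem applies.

Let $B_0$ belong to our chosen basis. By \eqref{eqn:laplace}, for all nearby bases and all smooth $\chi$ supported in $(-\infty,m(B_0)+\delta/2]$,
\[
\nu_{S'}\big((a\cdot u_1)^{2j}\chi(\langle B,A\rangle)\big)=0 .
\]
Writing $u_l=B^{1/2}o_l$ with $o_l$ orthonormal, we see that $B$ and the line through $u_1$ can be varied independently. The powers $(a\cdot u_1)^{2j}$ then span the even polynomials in $a|_{S'}$, and odd polynomials contribute nothing because $\nu$ is even. Differentiating in $B$ at $B_0$ brings down any monomial in $A|_{S'}$ and replaces $\chi$ by a derivative, and the class of allowed $\chi$ is closed under integration from $+\infty$. So the compactly supported distribution $\chi(\langle B_0,A\rangle)\nu_{S'}$ kills all polynomials, and must be zero. This contradicts the definition of $m(B_0)$.
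\end{proof}

\begin{rmk}
In particular any smooth function of $\Sigma|_S$ is, up to constants, a smooth local limit of kernel learning objectives with noise direction $w$.
\end{rmk}

\begin{proof}
(Theorem \ref{thm:paths}) The condition is necessary by \eqref{eqn:LR}. Conversely, take a path along which $\rho$ is non-increasing. Since $d\geq3$, the variable $A$ has at least three dimensions and $a$ has at least two. So after a uniformly small perturbation the path is smooth, $\dot\rho<0$, the map $t\mapsto A(t)$ is an embedding, and $a(t)$ never vanishes. The arc $(A(t),a(t))\subset\Theta$ is then embedded and disjoint from its mirror image under $a\mapsto-a$.

Consider the covectors $G(t)=-\Lambda_{\Sigma(t)}^{-1}(\dot\Sigma(t))$. The $d\rho$ component of $G(t)$ is $\langle G,\Lambda_\Sigma(ww^T)\rangle=-w^T\dot\Sigma w>0$, so it equals $\phi'(\rho(t))$ for some smooth non-decreasing $\phi$. Any smooth covector field along an embedded arc is the differential of a smooth function at the points of the arc: integrate along the arc, and extend affinely in the normal directions. Apply this to the $\Theta$ component of $G$, cut off near the arc, and add the mirror image. We obtain an even $\Phi_1$ such that $\Phi=\Phi_1+\phi$ has $D\Phi(\Sigma(t))=G(t)$.

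So the path is a trajectory of $-\nabla^\g\Phi$. By Propositions \ref{prop:global} and \ref{prop:realize}, there are objectives with noise direction $w$ whose differentials converge to $D\Phi$ in $C^1$ near the path. By Gronwall's inequality, their trajectories from $\Sigma(0)$ converge uniformly to the path.

For the last assertion, suppose $|w|_{\Sigma_1}\geq|w|_{\Sigma_2}$. The segment from $\Sigma_1$ to $\Sigma_2$ is a limit of trajectories, so the functional is at least as large at $\Sigma_1$ as at $\Sigma_2$.
\end{proof}

\section*{Postscript: comparison with earlier work}

\subsection*{De-noising and canonical metrics}

The known de-noising results for this model give sufficient conditions. Chen, Li, Liu and Ruan \cite{CLLR} show that global minimizers discard independent noise. Li and Ruan \cite{LR} prove the monotonicity \eqref{eqn:LR}, and compare $\g$ with the Euclidean metric in terms of long time existence and preservation of rank. Ruan, Liu and Jordan \cite{RLJ} treat stationary points in the diagonal model with Gaussian noise. Landscapes with several local minima are built in \cite{LR0} from weakly interacting clusters, and Step 2 of Proposition \ref{prop:realize} borrows that idea. We know of no earlier converse to \eqref{eqn:LR}, and no earlier description of the possible Taylor coefficients or trajectories.

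Theorem \ref{thm:metric} resembles Chentsov's characterization of the Fisher metric \cite{Chentsov}. On positive matrices the usual axioms do not single out one metric. Monotonicity under quantum channels leaves Petz's infinite family, in which the Bures metric is the smallest \cite{Petz}, and orthogonal invariance leaves many more \cite{TP}. De-noising leaves one conformal class.

Several techniques have precedents. Flat limits of kernel interpolation go back to Driscoll and Fornberg \cite{DF}, and are developed for regression in \cite{BATU}. That small input noise acts as a penalty on derivatives is due to Bishop \cite{Bishop}. Dipierro, Savin and Valdinoci \cite{DSV} used duality to prescribe arbitrary derivatives of $s$-harmonic functions. The last step of Proposition \ref{prop:global} is the moment argument behind the local support theorem for the Radon transform \cite{Strichartz}.

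\subsection*{Open problems}

\begin{itemize}
\item Theorems \ref{thm:jets} and \ref{thm:paths} prescribe one noise direction, which is all that the rigidity statements need. For a noise subspace $W$ of higher dimension, is every common Lyapunov functional a function of $\Sigma|_W$?

\item A local rule does not see $\beta$, $\lambda$, the value of $\J$, or earlier iterates. Theorem \ref{thm:fixed} shows that knowing $\beta$ enlarges the class of de-noising flows. What is the full class for one fixed kernel?

\item The data in Proposition \ref{prop:realize} put large labels on rare clusters. Which further inequalities hold when the labels and the density of $X$ obey fixed bounds?
\end{itemize}

\end{document}
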